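# On the Exact Identifiability of Tensor Rank from a Single Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior predictive moments can determine the rank of a probabilistic tensor model at the population level, but in practice only one tensor is observed. We determine when one noisy tensor identifies the rank of the Gaussian PARAFAC/CP model. For order $M\ge3$ and side length $n$, there is a sharp transition at rank $\alpha_c n^{M-1}$, where $\alpha_c$ is an explicit function of the signal-to-noise ratio. Below it, the Bayesian evidence selects the true integer rank with probability tending to one. Above it, consecutive ranks are asymptotically indistinguishable. The best possible error then jumps to order $n^{M/2-1}$, which is attained by matching a single second moment.

## 1 INTRODUCTION

Every application of tensor factorization requires a choice of rank. Bayesian methods try to learn it from the data, through the model evidence or through shrinkage priors (Zhao et al., 2015). Prior predictive matching is a cheaper alternative (da Silva et al., 2023). For tensors, da Silva et al. (2025) express the CP rank as a ratio of population moments. They observe that the resulting estimates become noisier as the rank grows, and that their formula degenerates for centered priors.

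The statistical limits are well understood for a bounded number of components, where the mutual information and detection thresholds are known (Lesieur et al., 2017; Barbier et al., 2017; Jagannath et al., 2020; Chen et al., 2021). For growing rank, Cavaliere et al. (2025) give replica predictions under sparse sampling. De and Kunisky (2026) determine, on the polynomial scale, when a noisy sum of symmetric rank-one tensors can be told apart from pure noise. Wein (2023) proposed testing rank $r$ against rank $r+1$ as a canonical problem for random tensor decomposition. To our knowledge, the sharp statistical threshold for that problem in noise was not known.

We ask: *when does a single tensor determine its rank, and when can anything improve on moment matching?*

Our contributions, for centered Gaussian priors with known variances, are:

1. We give an explicit threshold and prove that below it the evidence recovers the rank exactly.
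2. We prove that above it ranks $r$ and $r+1$ cannot be distinguished, and that second-moment matching has the optimal rate.
3. We give a procedure that turns weak information about one component into an exact count of all of them, by adding known decoy components to the data.

Two standard approaches do not reach these results. The tensor remains distinguishable from pure noise far above our threshold (Wein, 2023; De and Kunisky, 2026), so the two ranks cannot both be compared with a Gaussian null. A mutual information formula has error $o(n^M)$, while one component carries only $O(n)$ nats. We use such a formula to locate the transition, and then work at the scale of a single component.

## 2 A FRAMEWORK FOR IDENTIFYING THE RANK OF ONE TENSOR

**Notation.** Fix $M\ge3$, and put $d=M-1$ and $N=n^d$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm. Differential entropy, mutual information and quadratic Wasserstein distance are $H$, $I$ and $W_2$. Constants $c,C>0$ do not depend on $n$. A *replica* is an independent draw from a posterior. *Side information of strength* $\gamma$ on a vector $x$ is $h=\gamma x+\sqrt\gamma\,g$, with $g$ an independent standard Gaussian.

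**Definition 2.1 (The Gaussian CP model).** Fix a known $\lambda>0$. Let $\theta_{jl}\sim\mathcal N(0,I_n)$ be independent, and let $Z$ be an independent standard Gaussian tensor. We write $P_{r,\Delta}$ for the law of
$$Y=\sum_{l=1}^rU_l+\sqrt\Delta\,Z,\qquad U_l=\sqrt{\lambda/N}\;\theta_{1l}\otimes\cdots\otimes\theta_{Ml}.$$
The *rank* is $r$. We put $P_r=P_{r,1}$, and call its density $p_r$ the *evidence*.

**Definition 2.2 (The critical rank).** Let $\kappa(m)=-\log(1-m)-m$ and
$$\Gamma(\alpha,\Delta)=\max_{0<m<1}\ \frac1{M\kappa(m)}\int_{1-m^M}^1\frac{\lambda\,dx}{\Delta+\lambda\alpha x}.$$
This function is continuous and strictly decreasing in both arguments. Let $\alpha_c\ge 0$ solve $\Gamma(\alpha_c,1)=1$, with $\alpha_c=0$ if there is no solution.

Thus $\alpha_c>0$ exactly when $\lambda>\min_m M\kappa(m)/m^M$, which is about $4.37$ for $M=3$. As $\lambda\to\infty$, $\alpha_c$ increases to $1/M$, where the model has as many parameters as the tensor has entries.

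**Theorem 2.3 (Sharp threshold for rank identifiability).**

**(a)** *If $0<\alpha<\alpha_c$, then for large $n$, all $r\le\alpha N$ and all $k\ne r$,*
$$\mathrm{TV}(P_r,P_k)\ge1-\exp(-n^{1/3}).$$
*Consequently $\arg\max_{k\le n^M}p_k(Y)=r$ with $P_r$-probability tending to one.*

**(b)** *If $\alpha>\alpha_c$, then for all $r\ge\alpha N$ and $k\ge1$,*
$$\mathrm{TV}(P_r,P_{r+k})\le Ck\,n^{1-M/2}.$$

By (b), no estimator has error $o(n^{M/2-1})$ at both $r$ and $r+\lceil cn^{M/2-1}\rceil$. Moment matching attains this rate for $r=O(N)$.

**Proposition 2.4 (Moment estimator).** *The estimator $\tilde r=(|Y|^2-n^M)/(\lambda n)$ is unbiased under $P_r$, with variance at most $Cn^{M-2}(1+r/N)^2$.*

*Proof.* The summands of $Y$ are independent and symmetric, with scalar covariances. Also $\mathbb E|U_l|^2=\lambda n$ and $\mathrm{Var}|U_l|^2\le Cn$. Expanding the square gives $\mathrm{Var}|Y|^2\le2n^M(1+\lambda r/N)^2+Crn$. ∎

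### 2.1 Tools

We use Gaussian concentration and four standard facts.

- **(F1)** If $X,X'\in\mathbb R^k$ each contain an independent $\mathcal N(0,\sigma^2I)$ summand, then $|H(X)-H(X')|\le\sigma^{-1}\sqrt k\,W_2(X,X')$. This follows from the HWI inequality (Otto and Villani, 2000).
- **(F2)** $W_2^2(P,Q)\le2\sigma^2\mathrm{KL}(P\|Q)$ for $Q=\mathcal N(0,\sigma^2I)$ (Talagrand, 1996).
- **(F3)** For side information $h$, we have $\partial_\gamma I(x;h\mid W)=\frac12\mathbb E|x-\mathbb E[x\mid W,h]|^2$, which is nonincreasing in $\gamma$ (Guo et al., 2005).
- **(F4)** A Gaussian polynomial $f$ of degree $k$ satisfies $\|f\|_p\le p^{k/2}\|f\|_2$.

**Lemma 2.5 (Regularity).** *Let $r=O(N)$ and $S(\theta)=\sum_lU_l$. With probability $1-e^{-cn}$:*

1. *For any $d$ modes, the matrix $K$ with columns $N^{-1/2}\bigotimes_j\theta_{jl}$ has $\|K\|\le C$.*
2. *$|S(\theta')-S(\theta)|\le C|\theta'-\theta|$ whenever $|\theta'-\theta|\le\sqrt n$.*
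3. *$|\langle S(\theta),x\rangle|\le C\sqrt n$ for every unit product tensor $x$.*
4. *$\sum_{l\in B}(v\cdot\theta_{jl})^2\le C(n+|B|\log(er/|B|))$ for all $j$, all $B\subseteq[r]$ and all unit $v$.*

*Proof.* Consider $k\ge2N$ i.i.d. centered isotropic vectors $X_i\in\mathbb R^N$, with $k=O(N)$, whose one-dimensional marginals have bounded sixth moments. Tikhomirov (2018) shows that their sample covariance has norm at most $C(1+\max_i|X_i|^2/k)$ with probability $1-1/N$. By (F4) this applies to $\sqrt N K$, after adding columns if needed. So $\|K\|$ has bounded median.

Where all factors have norm at most $3\sqrt n$, the matrix $K$ is a $Cn^{-1/2}$-Lipschitz function of $\theta$. Concentration gives (1), also for all $\theta'$ within distance $\sqrt n$. Changing one mode at a time gives (2).

Given the last $d$ modes, $\langle S,x\rangle$ is centered Gaussian with variance at most $\lambda\|K\|^2$. A net of size $e^{Cn}$ gives (3). Item (4) is the norm bound for Gaussian matrices with a union bound over $B$. ∎

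The next lemma is a form of the blowing-up argument of Ahlswede et al. (1976).

**Lemma 2.6 (Amplification).** *Let $Y$ be as in Definition 2.1 with $r=O(N)$, or as in Definition 3.1 below. Let $x$ be one of its factor vectors, and fix $\epsilon,t>0$. Suppose a randomized unit vector $v$, computed from $Y+\sqrt\epsilon Z'$ with fresh noise $Z'$, satisfies $\mathbb P(v\cdot x\ge t\sqrt n)\ge e^{-o(n)}$.*

*Then, for every $\eta>0$, one can compute from $Y$ a random list of at most $e^{\eta n}$ unit vectors which, with probability $1-e^{-cn}$, contains some $v$ with $v\cdot x\ge(t-\eta)\sqrt n$.*

*Proof.* Write $(Y,x)$ as a function of a standard Gaussian vector $\omega$, with $x$ being 1-Lipschitz. There is a set $A$ of measure $e^{-o(n)}$ on which the success probability given $\omega$ is at least $e^{-o(n)}$.

Fix a small $\beta>0$. With probability $1-e^{-cn}$, $\omega$ lies within $\beta\sqrt n$ of some $\omega'\in A$, and $|Y(\omega)-Y(\omega')|\le C\beta\sqrt n$ by Lemma 2.5. By Cauchy–Schwarz, shifting a Gaussian event of probability $p$ by $s$ leaves probability at least $p^2e^{-|s|^2}$. So, given such an $\omega$, we have $v\cdot x\ge(t-\beta)\sqrt n$ with probability at least $e^{-C\beta^2n/\epsilon-o(n)}$. Choose $\beta$ small and repeat the experiment $\lfloor e^{\eta n}\rfloor$ times. ∎

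Finally, we need a macroscopic estimate of replica-symmetric type. Its proof is in Appendix A.

**Proposition 2.7 (Information per entry).** *Let $r/N\to\alpha>0$, $t/n\to\tau\in[0,1]$ and $Y\sim P_r$. Let $Y_{\le t}$ be the first $t$ slices in mode 1, and let $h$ be side information of strength $\gamma\ge0$ on modes $2,\dots,M$. Then*
$$\frac{I(\theta;Y_{\le t},h)}{n^M}\to\frac12\min_{m_1,m\in[0,1)}\Big\{\tau\log\big(1+\lambda\alpha(1-m_1m^d)\big)+\tau\alpha\kappa(m_1)+d\alpha\big(\kappa(m)+\gamma(1-m)\big)\Big\}.$$

Since $\kappa(e^x)$ is convex,
$$\kappa(m_1)+d\kappa(m)\ge M\kappa\big((m_1m^d)^{1/M}\big).\tag{1}$$
For $\tau=1$ and $\gamma=0$ we may therefore take $m_1=m$. Noise variance $\Delta$ corresponds to replacing $\lambda$ by $\lambda/\Delta$. If $\Gamma(\alpha,\Delta)>1$, every minimizer has $m>0$. If $\Gamma(\alpha,\Delta)\le1$, then $m=0$ is a minimizer. In that case, with $J_\Delta=1/(\Delta+\lambda\alpha)$ and using (F2),
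$$n^{-M}H(P_{r,\Delta})\to\tfrac12\log(2\pi e/J_\Delta),\qquad W_2^2\big(P_{r,\Delta},\mathcal N(0,I/J_\Delta)\big)=o(n^M).\tag{2}$$

## 3 ABOVE THE THRESHOLD: AN INVISIBLE COMPONENT

Fix $\alpha>\alpha_c$ and $r=\lceil\alpha N\rceil$. Choose $\epsilon\in(0,1/4)$ with $\Gamma(\alpha,1-2\epsilon)<1$. We insert one extra component, the *probe*, in stages, and show that it stays hidden at every stage.

### 3.1 Probe Experiments and Their Overlaps

**Definition 3.1 (Probe experiment).** The parameters are $\Delta\in[1-\epsilon,1]$, an amplitude $z\in[0,1]$, a set $T\subseteq[n]$, and *cavity* sets $\mathcal C_1,\dots,\mathcal C_M\subseteq[n]$ of total size $|\mathcal C|$. We observe
$$Y=\sum_{l\le r}U_l+z\sqrt{\lambda/N}\;\xi_1\otimes\cdots\otimes\xi_M+\text{noise}.$$
The vector $\xi_j$ vanishes on $\mathcal C_j$, and $\xi_1$ also vanishes outside $T$. The other coordinates are independent standard Gaussians conditioned to lie in $[-\log n,\log n]$. The noise is independent Gaussian. Its variance is $\Delta-\epsilon$ on entries having an index in the cavity, and $\Delta$ elsewhere.

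Cavities always have polylogarithmic size. For a replica $\xi'$, put $R_j=\xi_j\cdot\xi_j'/n$ and $R_*=\max_j|R_j|$.

Let $\delta_0$ be the constant in Lemma 3.2. A set of pairs $(\Delta,z)$ is *quiet* if, for every $A$, there is $c>0$ such that
$$\mathbb P\big(\max_{j\ge2}|R_j|>\delta_0\big)\le e^{-cn}$$
for large $n$, in all experiments with these parameters and $|\mathcal C|\le\log^An$.

**Opening a cavity.** Let $S$ be a set of active coordinates of $\xi_j$, and let $Y'$ be the experiment with $S$ added to $\mathcal C_j$. Then $Y$ can be generated from $Y'$ and the observations
$$y_i=\xi_{ji}w+Z_i\quad(i\in S),\qquad w=z\sqrt{\lambda/(\epsilon N)}\bigotimes_{j'\ne j}\xi_{j'}.\tag{3}$$
Indeed, add $\sqrt\epsilon\,y_i$ to slice $i$, outside the old cavity. The coordinates $\xi_{ji}$ and the standard Gaussians $Z_i$ are independent of $(Y',w)$.

For independent truncated Gaussians $\zeta,\zeta'$, put $g_k(s)=\mathbb E(\zeta\zeta')^ke^{s\zeta\zeta'}$. For $|s|\le1/2$,
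$$0\le g_0(s)-1\le Cs^2,\qquad|g_1(s)|\le C|s|,\qquad|g_k(s)|\le C^kk!\quad(k\ge2).\tag{4}$$

**Lemma 3.2 (Small overlaps are microscopic).** *There are $\delta_0,C>0$, depending only on $M,\lambda,\epsilon$, with the following property. Uniformly on any quiet set, for every $A$ and large $n$,*
$$\|R_*\|_{2k}\le C\sqrt{k/n}\qquad\text{whenever }k,|\mathcal C|\le\log^An.$$

*Proof.* We have $\mathbb ER_j^{2k}=n^{-2k}\sum_f\mathbb E\,\mathbb E[f\mid Y]^2$, where the sum runs over ordered products $f$ of $2k$ coordinates of $\xi_j$. Fix $f=\prod_{i\in S}\xi_{ji}^{k_i}$ and open a cavity at $S$.

Let $\langle\cdot\rangle$ be the posterior mean given $Y'$. Let $L$ be the likelihood ratio of (3) against a standard Gaussian $y$, and let $\mathbb E_0$ integrate over that Gaussian. Then
$$\mathbb E\,\mathbb E[f\mid Y]^2\le\mathbb E\,\mathbb E_0\frac{\langle fL\rangle^2}{\langle L\rangle},\qquad\mathbb E_0\langle fL\rangle^2=\Big\langle\prod_{i\in S}g_{k_i}(w\cdot w')\Big\rangle.$$
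Because the $\xi_{ji}$ are centered, Jensen's inequality gives $\langle L\rangle\ge\exp(-k\langle|w|^2\rangle)$.

Outside an event of probability $e^{-cn}$, we have $\langle|w|^2\rangle\le C$, $|R_1|\le2$, and $|R_{j'}|\le\delta_0$ for $j'\ge2$. The exceptional event contributes at most $e^{-cn+\mathrm{polylog}\,n}$, by the truncation. The product $w\cdot w'$ contains $d\ge2$ overlaps, so otherwise $|w\cdot w'|\le C\delta_0R_*\le1/2$.

Let $a_\ell$ be the supremum of $\|R_*\|_{2k}$ over cavities of size at most $|\mathcal C|+2k\ell$. Apply (4) and Hölder's inequality, and sum over $f$ using exponential generating functions. For small $s>0$ this gives
$$\sum_f\mathbb E\,\mathbb E[f\mid Y]^2\le C^k(2k)!\,s^{-2k}\exp\big(Cn\delta_0a_{\ell+1}s+Cns^2\big)+e^{-cn}$$
for every cavity allowed in $a_\ell$. Take $1/s=\max(n\delta_0a_{\ell+1}/k,\sqrt{n/k})$. We obtain
$$a_\ell\le C_1\big(\delta_0a_{\ell+1}+\sqrt{k/n}\big),$$
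with $C_1$ independent of $\delta_0$. Choose $\delta_0\le1/(2C_1)$ and iterate $\lceil\log_2n\rceil$ times, ending with the trivial bound $a_\ell\le\log^2n$. ∎

The next two lemmas hold uniformly over experiments with $|\mathcal C|\le\log^A n$.

**Lemma 3.3 (Information lower bound).** *Let $h$ be side information of fixed strength $\gamma>0$ on $\xi_2,\dots,\xi_M$. Then*
$$2I(\xi;Y,h)\ge\lambda z^2J_\Delta|T|+dn\gamma-Cn\gamma^2-o(n).$$

*Proof.* Pass to a subsequence along which $\Delta$, $z$ and $\tau=|T|/n$ converge. Insert $k=\lfloor\beta N\rfloor$ independent probes, each with its own side information. The total information about them is at most $kI(\xi;Y,h)$, since revealing the other probes can only increase the information about a given one.

By (F1) and (2), this total changes by $o(n^M)$ if we replace the $r$ components and the noise by $\mathcal N(0,I/J_\Delta)$. The same holds if we undo the truncation, fill the cavity, and replace the parameters by their limits. Proposition 2.7 now applies, with $(\alpha,\lambda)$ replaced by $(\beta,\lambda z^2J_\Delta)$. Divide by $k$ and let $\beta\to0$:
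$$\liminf\frac{2I(\xi;Y,h)}n\ge\min_{m_1,m}\big\{\tau\lambda z^2J_\Delta(1-m_1m^d)+\tau\kappa(m_1)+d\kappa(m)+d\gamma(1-m)\big\}.$$
Put $\Gamma=\Gamma(\alpha,1-\epsilon)<1$. Definition 2.2 and (1) give $\lambda J_\Delta m_1m^d\le\Gamma(\kappa(m_1)+d\kappa(m))$. The braces are therefore at least
$$\tau\lambda z^2J_\Delta+d\gamma+d\big((1-\Gamma)\kappa(m)-\gamma m\big).$$
Finally, use $\kappa(m)\ge m^2/2$. ∎

**Lemma 3.4 (Information upper bound).** *Suppose $[\Delta_1,\Delta_2]\times[0,z_1]$ is quiet, with $\Delta_1<\Delta_2$. Then, at $\Delta=\Delta_2$ and for every $z$,*
$$2I(\xi;Y)\le\lambda z^2J_{\Delta_1}|T|+2\lambda n(z^2-z_1^2)_++o(n).$$

*Proof.* Let $p$ be the density of $Y$ and put $F=-\nabla^2\log p(Y)$. Since the noise variance exceeds $1/2$, we have $F\preceq2I$. The heat equation gives
$$\partial_\Delta H(Y)=\tfrac12\mathbb E\operatorname{tr}F,\qquad\partial_\Delta^2H(Y)=-\tfrac12\mathbb E|F|^2.$$
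By (F1), $n^{-M}H(Y)$ has the limit in (2) for all $\Delta>1-2\epsilon$. These functions are concave, so their first derivatives converge too. Expanding the square,
$$\int_{\Delta_1}^{\Delta_2}\mathbb E|F-J_\Delta I|^2\,d\Delta=o(n^M).\tag{5}$$

A truncated Gaussian satisfies $\mathbb E\zeta\phi(\zeta)=\mathbb E\varrho(\zeta)\phi'(\zeta)$ for a function $0\le\varrho\le1$. Put $u=N^{-1/2}\bigotimes_{j\ge2}\xi_j$, and let $F_i$ be the diagonal block of $F$ for slice $i$. Differentiating $H(Y)$ and integrating by parts in $\xi_1$ gives
$$\frac{\partial I(\xi;Y)}{\partial(z^2)}=\frac\lambda2\sum_{i\in T\setminus\mathcal C_1}\mathbb E\big[\varrho(\xi_{1i})\,u^\top F_iu\big].$$
This is always at most $\lambda n$.

For $z\le z_1$, Lemma 3.2 gives $\mathbb E|\mathbb E[uu^\top\mid Y]|^2=\mathbb E(u\cdot u')^2\le C/N$. Use $F_i\preceq J_\Delta I+(F_i-J_\Delta I)_+$, condition on $Y$, and apply Cauchy–Schwarz. The sum is then at most
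$$J_\Delta|T|+C\sqrt{n/N}\,\big(\mathbb E|F-J_\Delta I|^2\big)^{1/2}.$$
Integrate over $z^2$, average over $\Delta\in[\Delta_1,\Delta_2]$, and apply (5). The information at $\Delta_2$ is at most this average. ∎

### 3.2 Identifiability Analysis

**Proposition 3.5 (The probe stays hidden).** *The pair $(\Delta,z)=(1,1)$ is quiet.*

*Proof.* Fix a large integer $K$ and put $\Delta_\ell=1-\epsilon+\ell\epsilon/K$. We show by induction that $[\Delta_\ell,1]\times[0,\sqrt{\ell/K}]$ is quiet. For $\ell=0$ the replica is independent of the probe, so the claim holds.

Suppose it holds for $\ell-1$ and fails for $\ell$. Along a sequence of experiments, some $j\ge2$ has $\mathbb P(|R_j|>\delta_0)\ge e^{-o(n)}$. Then, for a suitable sign, $v=\pm\xi_j'/|\xi_j'|$ achieves $v\cdot\xi_j\ge\delta_0\sqrt n/2$ with probability $e^{-o(n)}$.

Lower the noise to $(\Delta_{\ell-1}+\Delta_\ell)/2$. Lemma 2.6 gives a list of size $e^{\eta n}$ that, with high probability, contains a vector with $v\cdot\xi_j\ge\delta_0\sqrt n/3$. Revealing its position costs at most $\eta n$ nats. It reduces the mean squared error for $\xi_j$ to at most $n(1-\delta_0^2/10)$. By (F3),
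$$2I(\xi;h\mid Y)\le2\eta n+\gamma n(d-\delta_0^2/10).$$
Subtracting Lemma 3.4 from Lemma 3.3 gives instead
$$2I(\xi;h\mid Y)\ge n(d\gamma-C\gamma^2-C/K)-o(n),$$
with $C$ independent of $K$. These bounds conflict if $\gamma$ is chosen small, then $K$ large and $\eta$ small. ∎

*Proof of Theorem 2.3(b).* Adding independent components decreases total variation. It therefore suffices to bound $\mathrm{TV}(P_r,P_{r+1})$ for our $r$. Truncating the last component costs at most $n^{-M}$.

Split the mode-1 indices into $B=\lceil n/b\rceil$ blocks of size at most $b$, a large constant. For $A\subseteq[B]$, let $Q_A$ be the law of the experiment with $\Delta=z=1$, no cavity, and $T$ the union of the blocks in $A$. For $S$ disjoint from $A$, put
$$\nabla_SQ_A=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}Q_{A\cup S'}.$$
Let $k=\lceil M\log n\rceil$. Apply inclusion–exclusion, and group the sets of size at least $k$ by their $k$ largest elements:
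$$Q_{[B]}-Q_\emptyset=\sum_{1\le|S|<k}\nabla_SQ_\emptyset+\sum_{|S|=k}\nabla_SQ_{[\min S-1]}.\tag{6}$$

Open a cavity on the blocks in $S$. Let $L_s$ be the likelihood ratio of (3) on block $s$, averaged over the coordinates of $\xi_1$ in that block. Then $\nabla_SQ_A$ is the image of the signed measure with density $\langle\prod_{s\in S}(L_s-1)\rangle$. The second moment of this density is at most $\mathbb E\chi^{|S|}$, where $\chi=g_0(w\cdot w')^b-1$.

By (4), $\chi\le Cb(w\cdot w')^2$ when $|w\cdot w'|\le1/(2\sqrt b)$. The complementary event is negligible: $\chi\le e^{\mathrm{polylog}\,n}$, while Lemma 3.2 and Proposition 3.5 control moments of any polylogarithmic order. Hence
$$\mathbb E\chi^j\le(Cb)^j(j/n)^{dj}\qquad(1\le j\le k),$$
with $C$ independent of $b$. As $d\ge2$, the second sum in (6) has total mass at most
$$\binom Bk(Cb)^{k/2}(k/n)^k\le(C/\sqrt b)^k\le n^{-M}.$$

For the first sum, open all slices at once. Now $w$ is independent of $Y'$, so its posterior is its prior and the same moment bound holds. The densities for different $S$ are orthogonal under $\mathbb E_0$. The squared total mass is therefore at most
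$$\sum_{j=1}^{k-1}\binom Bj(Cb)^j(j/n)^{dj}\le\sum_{j=1}^{k-1}\big(C(j/n)^{d-1}\big)^j\le Cn^{2-M}.\qquad∎$$

## 4 BELOW THE THRESHOLD: LOCATING EVERY COMPONENT

### 4.1 Weak Recovery

**Lemma 4.1.** *Let $r/N\to\alpha>0$, $\Gamma(\alpha,\Delta)>1$ and $Y\sim P_{r,\Delta}$. There are $t>0$ and a randomized unit vector $v(Y)$ with $\mathbb P(v\cdot\theta_{11}\ge t\sqrt n)\ge e^{-o(n)}$.*

*Proof.* By symmetry we may estimate any one factor. Choose $\alpha'>\alpha$ with $\Gamma(\alpha',\Delta)>1$, and put $r'=\lfloor\alpha'N\rfloor$. Write $I_k(\gamma)=I(\theta;Y,h)$ for the model of rank $k$. Let $m_*>0$ be a minimizer in Proposition 2.7 at $\alpha'$, $\tau=1$ and $\gamma=0$. Then
$$I_{r'}(\gamma)-I_{r'}(0)\le\tfrac12dnr'\gamma(1-m_*)+o(n^M).$$
By (F3), $\mathbb E|\mathbb E[\theta_{2l}\mid Y,h]|^2\ge(m_*-o(1))n$. The same holds at every rank $k\le r'$, because extra components can be simulated. The normalized posterior mean therefore has $v\cdot\theta_{2l}\ge t\sqrt n$ with probability at least $c$, where $t$ and $c$ do not depend on $\gamma$.

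By the chain rule, $I_k(\gamma)-I_{k-1}(\gamma)=I(\theta_{\cdot k};Y,h)$ in the model of rank $k$. So the quantities $I(\theta_{\cdot k};h\mid Y)$, for $k\le r'$, sum to $I_{r'}(\gamma)-I_{r'}(0)$. For some $k\in[r,r']$, one of them is at most $C\gamma n$.

Raise the rank to this $k$, and replace $h$ by a draw from its conditional law given $Y$. By data processing for relative entropy, the estimator still succeeds with probability at least $\exp(-(C\gamma n+\log2)/c)$. Since $\gamma$ is arbitrary, the claim follows. ∎

### 4.2 The Geometry of Optimal Lists

Write $x_{jl}=\theta_{jl}/\sqrt n$. A list with the best achievable correlation has a rigid structure, because otherwise it could be improved.

**Lemma 4.2 (Anchors).** *Let $0<\alpha<\alpha_c$. There is $\mu_0>0$ such that, for every small $\delta>0$, every sequence of dimensions has a subsequence and constants $\epsilon\in(0,1)$, $\mu\in[\mu_0,1]$ with the following property.*

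*Let $\eta>0$ be small, and let $Y^+\sim P_{R,1+\epsilon}$ with $R/N\to(1+\epsilon)\alpha$. One can compute from $Y^+$ a random list $\mathcal L$ of at most $e^{\eta n}$ unit vectors which, with probability $1-e^{-cn}$, contains anchors $p_{jl}$ satisfying*
$$v\cdot x_{jl}=\mu\,v\cdot p_{jl}+O(\sqrt\delta)\quad(v\in\mathcal L),\qquad p_{jl}\cdot p_{jl'}=O(\sqrt\delta)\quad(l\ne l').\tag{7}$$
*The implied constants depend only on $\mu_0$. One procedure can serve two given sequences $R$.*

*Proof.* Consider the model with $\lfloor(1+e)\alpha N\rfloor$ components and noise variance $1+e$. Let $\pi_n(e,t)$ be the supremum of $\mathbb P(v\cdot x_{11}\ge t)$ over randomized unit-vector estimators. Pass to a subsequence along which $n^{-1}\log\pi_n(e,t)$ converges for all rational $e,t$. Let $\mu(e)$ be the supremum of those $t$ for which the limit is zero.

The function $\mu(e)$ is nonincreasing and at most one. By Lemma 4.1 it is at least some $\mu_0>0$ on an interval $(0,e_0)$. Choose rationals $e_1<\epsilon<e_2$ in this interval with $\mu(e_1)-\mu(e_2)\le\delta$, and put $\mu=\mu(e_2)$.

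Apply Lemma 2.6 to the estimator for $e_2$. Take the union of the resulting lists over modes and over the two values of $R$. By exchangeability and a union bound, every $x_{jl}$ has some $p_{jl}\in\mathcal L$ with $p_{jl}\cdot x_{jl}\ge\mu-2\delta$.

Even when component $l'\ne l$ is revealed, the data can be simulated from the model $e_1$. So any estimator using that component reaches correlation $\mu+2\delta$ with $x_{jl}$ with probability at most $e^{-c_1n}$. Take $\eta<c_1/3$, and a union bound over pairs $v,v'\in\mathcal L$ and nets of three-dimensional spheres. We find that every projection of $x_{jl}$ onto $\mathrm{span}(v,v',x_{jl'})$ has norm at most $\mu+O(\delta)$.

Take $v'=p_{jl}$. By Pythagoras, this projection is within $O(\sqrt\delta)$ of $\mu p_{jl}$. This gives the first relation in (7), and also the same relation with $v=x_{jl'}$. With probability $1-e^{-cn}$ we have $|x_{jl}\cdot x_{jl'}|\le\delta$, and hence $p_{jl}\cdot x_{jl'}=O(\sqrt\delta)$. The first relation for $l'$, with $v=p_{jl}$, now gives the second. ∎

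## 5 THE RANK-COUNTING PIPELINE

The list may contain exponentially many false candidates. Their inner products with the data are inflated by selection, through the noise and through many tiny correlations with true components. We measure this bias using decoys that the list cannot tell from the real components. The idea is related to the knockoffs of Barber and Candès (2015).

Let $Y\sim P_k$ with $k/N\to\alpha<\alpha_c$. Take $\epsilon,\mu$ from Lemma 4.2, and a small constant $\beta>0$.

1. **Add decoys.** Draw $\lfloor\epsilon\alpha N\rfloor$ new components, indexed by a set $\mathcal D$, and fresh noise $Z'$. Put $Y^+=Y+\sum_{l\in\mathcal D}U_l+\sqrt\epsilon Z'$.
2. **List candidates.** Compute $\mathcal L$ from $Y^+$ alone. The candidates are the tensors $x=v_1\otimes\cdots\otimes v_M$ with $v_j\in\mathcal L$.
3. **Remove the bias.** With $t_l=\prod_jv_j\cdot x_{jl}$, compute
$$\hat\psi(x)=\frac{\langle Y^+,x\rangle}{\sqrt{\lambda n}}-\frac{1+\epsilon}\epsilon\Big(\sum_{l\in\mathcal D}t_l\mathbf 1_{|t_l|\le1/n}+\frac{\langle\sqrt\epsilon Z',x\rangle}{\sqrt{\lambda n}}\Big).$$
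4. **Count.** Keep the candidates with $\hat\psi(x)\ge\mu^M-\beta$. Join two of them if $|\langle x,x'\rangle|>1/2$. Return the number of connected components, minus $|\mathcal D|$.

**Theorem 5.1 (Exact count).** *For suitable $\beta,\delta,\eta$, along the subsequence of Lemma 4.2, the pipeline returns $k$ with probability $1-e^{-cn}$.*

*Proof.* Let $R=k+|\mathcal D|$.

**Sizes of the correlations.** Order the $t_l$ by decreasing modulus. Lemma 2.5(4) and the AM–GM inequality give
$$|t_{(i)}|^{2/M}\le C\big(1/i+n^{-1}\log(eR/i)\big).$$
So $|t_{(i)}|\le Ci^{-M/2}$ for $i\le n/\log n$. The remaining terms are smaller than $1/n$, and their squares sum to $O(1/n)$.

Put $s_l=t_l\mathbf 1_{|t_l|\le1/n}$ and $\psi(x)=\sum_l(t_l-s_l)$. For every fixed $K$, uniformly in $x$,
$$\sum_ls_l^2\le C/n,\qquad\psi(x)=\sum_{i\le K}t_{(i)}+O(K^{-1/2}).\tag{8}$$
Lemma 2.5(3) also gives $|\sum_ls_l|\le C$.

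**The decoys measure the bias.** Label all $R$ components in random order, and put $Z^+=Z+\sqrt\epsilon Z'$. Condition on the components, on $Z^+$ and on $\mathcal L$. Then $\mathcal D$ is a uniform subset of its size. Also $\sqrt\epsilon Z'-\frac\epsilon{1+\epsilon}Z^+$ is an independent centered Gaussian.

A uniform subset is a Bernoulli sample conditioned on an event of probability at least $1/(R+1)$. Hoeffding's inequality and (8) therefore show that $\sum_{l\in\mathcal D}s_l$ is within $\epsilon\delta/4$ of $\frac\epsilon{1+\epsilon}\sum_ls_l$, except with exponentially small probability. The noise term obeys the corresponding Gaussian bound. Since
$$\frac{\langle Y^+,x\rangle}{\sqrt{\lambda n}}=\psi(x)+\sum_ls_l+\frac{\langle Z^+,x\rangle}{\sqrt{\lambda n}},$$
we get $|\hat\psi(x)-\psi(x)|\le\delta$ with probability $1-e^{-c_2n}$, where $c_2$ does not depend on $\eta$. If $M\eta<c_2/2$, this holds for all candidates simultaneously.

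**The kept candidates are near anchors.** Put $p_l=\bigotimes_jp_{jl}$, and let $B$ index the $K$ largest $|t_l|$. By (7) and (8),
$$\hat\psi(x)=\mu^M\sum_{l\in B}\langle x,p_l\rangle+O(K^{-1/2}+K\sqrt\delta).$$
Choose $\beta$ small, then $K$ large, then $\delta$ small, so that all such errors are below $\beta$. Every $p_l$ is then kept.

The anchors in each mode are nearly orthogonal, so $\sum_{l\in B}(v_j\cdot p_{jl})^2\le1+\beta$. By AM–GM,
$$\sum_{l\in B}|\langle x,p_l\rangle|\le(1+\beta)\max_l|\langle x,p_l\rangle|^{1-2/M}.$$
Because $M\ge3$, every kept candidate has $|\langle x,p_l\rangle|\ge0.99$ for some $l$. Candidates near the same $\pm p_l$ are joined, and candidates near different ones are not. The graph has exactly $R$ connected components. ∎

*Proof of Theorem 2.3(a).* By adding components to both laws, we may assume $r=\lfloor\alpha N\rfloor<k$. Suppose the bound fails along a sequence. On a subsequence, either $k/N\to\alpha$ or $k/N$ stays away from $\alpha$.

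In the first case, Theorem 5.1 gives a test with error $e^{-cn}$ on a further subsequence. In the second, compare $\tilde r$ with $(r+k)/2$. Under both laws the margin is at least $cn^{M/2}$ standard deviations, so (F4) gives error $e^{-c\sqrt n}$. Both cases are contradictions.

Finally, $P_r(p_k\ge p_r)\le1-\mathrm{TV}(P_r,P_k)$. Sum this over $k\le n^M$ with $k\ne r$. ∎

## 6 DISCUSSION

At ranks proportional to $n^{M-1}$, the Gaussian CP model has two regimes. Below $\alpha_c$ the evidence contains the exact rank. Above $\alpha_c$ no method improves on one second moment by more than a constant factor.

The results are statistical. The pipeline takes exponential time, and we do not address efficient computation of the evidence. We also assume known variances, centered Gaussian priors, Gaussian noise and equal side lengths, and we do not treat $\alpha=\alpha_c$. Natural next cases are the Gamma–Poisson model and the tensor networks studied by da Silva et al. (2025).

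## A PROOF OF PROPOSITION 2.7

We compute the information gained from one more slice, and then sum these gains.

### A.1 Preliminaries

By (F1), we may replace the factors of the last $d$ modes by $x_{jl}=\sqrt n\,\theta_{jl}/|\theta_{jl}|$. In this appendix $x\in\mathbb R^D$, with $D=dnr$, collects these vectors. Let $K$ have columns $u_l=N^{-1/2}\bigotimes_jx_{jl}$. The slices are $Y_i=\sqrt\lambda Ka_i+Z_i$, with $a_i$ standard Gaussian.

Put $y=(Y_{\le t},h)$, and let $I(t,\gamma)$ be the mutual information. Let $\bar x=\mathbb E[x\mid y]$ and $m(t,\gamma)=\mathbb E|\bar x|^2/D$. By (F3), $\partial_\gamma I=D(1-m)/2$, and $m$ is nondecreasing in $\gamma$. Bars and hats on $u_l$ and $K$ denote the same constructions from $\bar x$ and from the estimator $\hat x$ below. Put $e_l=u_l-\bar u_l$.

Call a sequence $(t_n,\gamma)$ *regular* if $\gamma>0$, $m(t_n,\gamma)$ converges to some $m$, and
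$$\lim_{\epsilon\to0}\limsup_n\,[m(t_n,\gamma+\epsilon)-m(t_n,\gamma-\epsilon)]=0.$$
Until Section A.4 we fix a regular sequence and put $q=m^d$. We will show
$$I(t+1,\gamma)-I(t,\gamma)=NG(m)+o(N),\qquad G(m)=\tfrac12\min_{m_1}\big[\log(1+\lambda\alpha(1-m_1m^d))+\alpha\kappa(m_1)\big].\tag{9}$$
The function $G$ is concave, nonincreasing and Lipschitz. We use the elementary identity
$$\log(1+s)=\min_m[\kappa(m)+s(1-m)]\qquad(s\ge0).\tag{10}$$

**Lemma A.1 (Rigidity).** *Suppose $I(x;W\mid y)=o(D)$. Then $\sum_l\mathbb E|\mathbb E[e_l\mid y,W]|^2=o(r)$. Moreover, $\sum_l\mathbb E\max_{k\le r}|e_l\cdot w_k|=o(r)$ for any $(y,W)$-measurable vectors with $|w_k|\le2$.*

*Proof.* For fresh side information $\tilde h$ of strength $\epsilon$, (F3) gives
$$\tfrac\epsilon2D\big(1-m(t,\gamma+\epsilon)\big)\le I(x;\tilde h\mid y)\le I(x;W\mid y)+\tfrac\epsilon2\mathbb E|x-\mathbb E[x\mid y,W]|^2.$$
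By regularity, $\mathbb E|\mathbb E[x\mid y,W]-\bar x|^2=o(D)$ for every such $W$.

Let $x'$ be a replica given $(y,W)$, and put $s_{jl}=(x_{jl}-\bar x_{jl})\cdot(x_{jl}'-\bar x_{jl})$. Appending $x'$ and the signs of the $s_{jl}$ to $W$ costs $O(r)$ nats. The preceding bound and Cauchy–Schwarz then give $\sum\mathbb E|s_{jl}|=o(D)$. Telescoping over modes gives $\mathbb E|\mathbb E[e_l\mid y,W]|^2\le d\sum_j\mathbb E|s_{jl}|/n$, which proves the first claim.

For the second, append the maximizing index and its sign for each $l$. This costs $r\log(2r)=o(D)$ nats, so the first claim applies. ∎

**Lemma A.2 (Lipschitz approximation).** *For every $\eta>0$ and large $n$, there is a smooth $C_\eta$-Lipschitz map $\hat x(y)$ with $|\hat x_{jl}|\le\sqrt n$ and $\mathbb E|\hat x-\bar x|^2\le C\eta D$. It is equivariant under rotations of each mode, permutations of components, and simultaneous sign changes of $x_{jl}$ and $(a_{il})_i$.*

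*Proof.* Let $S$ denote the noiseless slices, and put
$$\Psi(y)=\log\mathbb E_{\rm prior}\exp\big(h\cdot x'+\langle Y_{\le t},S'\rangle-|S'|^2/2\big).$$
This function is convex, with $\nabla_h\Psi=\bar x$ and $\mathbb E|\nabla\Psi|^2\le CD$. Also $\mathbb E\Psi=\gamma D+\mathbb E|S|^2/2-I$, so $\partial_\gamma\mathbb E\Psi=D(1+m)/2$.

Put $w=h+\gamma(1-\epsilon)\bar x$ and
$$B(y)=\Psi(Y_{\le t},h-\epsilon w)-\Psi(y)+\epsilon w\cdot\bar x\ge0.$$
The vector $(1-\epsilon)h-\gamma\epsilon(1-\epsilon)x$ is side information of strength $\gamma'=(1-\epsilon)^2\gamma$. Its mean given $y$ is $h-\epsilon w$. By Jensen's inequality, for small $\epsilon$,
$$\mathbb EB\le\gamma\epsilon D\,[m(t,\gamma)-m(t,\gamma')+\epsilon]\le\gamma\epsilon\eta^2D.$$

For two points $y,y'$, convexity gives
$$B(y)\ge\epsilon w\cdot(\bar x-\bar x')-(\nabla\Psi(y)-\nabla\Psi(y'))\cdot(y-y').$$
Adding the symmetric inequality yields
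$$\gamma\epsilon(1-\epsilon)|\bar x-\bar x'|^2\le B(y)+B(y')+3|\nabla\Psi(y)-\nabla\Psi(y')|\,|y-y'|.$$
By Markov's inequality, there is a set of probability at least $1-2\eta$ on which $|\bar x-\bar x'|^2\le4\eta D+C'\sqrt D\,|y-y'|$.

Take a maximal $\rho\sqrt D$-separated subset of this set, with $\rho=\eta/C'$. There $\bar x$ is $(\sqrt{5\eta}/\rho)$-Lipschitz. Its Kirszbraun extension is within $2\sqrt{5\eta D}$ of $\bar x$ on the whole set. Project each block onto the ball of radius $\sqrt n$, average over the symmetry group, and mollify. ∎

Write $(x,y)$ as a function of a standard Gaussian vector $\omega$. By Lemma 2.5(1), the operator norm of its derivative has bounded moments. The Maurey–Pisier inequality (Pisier, 1986) implies, for locally Lipschitz $f_1,\dots,f_k$,
$$\big\|\max_i|f_i-\mathbb Ef_i|\big\|_p\le C_p\sqrt{\log2k}\;\big\|\max_i|\nabla f_i|\big\|_p.\tag{11}$$
Write $X\prec a$ if $\|X\|_p\le n^{o(1)}a$ for every fixed $p$. For $X,X'\in\{x,\hat x\}$, inequality (11) has three consequences.

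- **(C1)** $\max_{j,\,l\ne l'}|X_{jl}\cdot X'_{jl'}|/n\prec n^{-1/2}$, since these products are centered by sign symmetry.
- **(C2)** $\Xi(X)=\sum_j\sup_{|v|\le1}\sum_l|v\cdot X_{jl}/\sqrt n|^{2d}$ has bounded moments. To see this, apply (11) over a net to the $\ell_{2d}$ norm of $(v\cdot X_{jl})_l$, whose mean is $O(r^{1/2d})=O(\sqrt n)$. By Jensen's inequality the same holds for $\bar x$. For product tensors $w$ we have $|K^\top w|^2\le\Xi(x)|w|^2$, and likewise with bars or hats.
- **(C3)** $|\hat x_{jl}|^2/n$ has variance $O(1/n)$. Letting $\eta\to0$ gives $|\bar u_l|^2\to q$ in $L^1$. Lemma A.1 then gives $\mathbb E|e_l|^2\to1-q$.

### A.2 The Estimated Part of a New Slice

**Lemma A.3.** *Let $\sigma^2=1+\lambda\alpha(1-q)$. As $n\to\infty$ and then $\eta\to0$,*
$$\frac1{2N}\mathbb E\log\det(\sigma^2I+\lambda\hat K\hat K^\top)\to G(m).$$

*Proof.* Fix $z\ge1$. Delete column 1 from $\hat K$, and put $R=(zI+\lambda\hat K\hat K^\top)^{-1}$. By rotation invariance, $\mathbb ER=JI$ for a scalar $J$.

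Stars denote the same objects after resampling the factors $x_{j1}$. Starred objects are independent of $u=u_1$, and $|\hat x-\hat x^*|\prec\sqrt n$. Put $v=R^*u$ and $w=\hat K^{*\top}v$. Independence and (F4) give $\max_l|w_l|\prec N^{-1/2}$.

Let $\delta K$ be either $\hat K-\hat K^*$, with $\delta x=\hat x-\hat x^*$, or the differential of $\hat K^*$ in a direction $\delta x$. Expand it one mode at a time. By (C1) and Gershgorin's theorem, the Gram matrix of the products over the other modes has norm $\prec rn^{-1/2}$. Hence
$$|\delta K\,w|/|\delta x|\prec n^{-3/4}.\tag{12}$$
For the differential, we also have $|\delta K^\top v|/|\delta x|\prec N^{-1/2}$. Indeed, every coordinate of a contraction of $v$ with $d-1$ normalized starred factors is $\prec N^{-1/2}$.

Since $\|R^*\|$ and $\|\hat K^{*\top}R^*\|$ are bounded, the gradient of $p^\top R^*u$ in $\omega^*$ is $\prec n^{-3/4}$, uniformly over unit vectors $p$. Apply (11), given $u$, to a net of unit product tensors:
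$$\sup_{p\ \rm product}|p\cdot(v-Ju)|\prec n^{-1/4}.\tag{13}$$
For $\delta K=\hat K-\hat K^*$, (13) and (C1) give $|\delta K^\top v|\prec n^{-1/4}$. The resolvent identity
$$R-R^*=-\lambda R^*(\delta K\hat K^\top+\hat K^*\delta K^\top)R,$$
with (12) and (13), now shows that $u^\top R\hat u_1-Ju\cdot\hat u_1\to0$ in $L^1$.

Condition on $y$, and use Lemma A.1 and (C3). We get $\hat u_1^\top R\hat u_1=Jq+O(\sqrt\eta)+o(1)$ in $L^1$. The Sherman–Morrison formula then gives
$$1=zJ+\frac{\alpha\lambda qJ}{1+\lambda qJ}+O(\sqrt\eta)+o(1).$$
This is the Marchenko–Pastur equation. Its right side has slope at least one in $J$, so $J$ approaches its root.

Integrate over $z\ge\sigma^2$, using $|J-1/z|\le C/z^2$. The limit in the lemma is
$$\tfrac12\min_{J>0}\big[\alpha\log(1+\lambda qJ)+J\sigma^2-1-\log J\big].$$
Insert (10) and minimize over $J$ to obtain $G(m)$. ∎

### A.3 The Residual Part of a New Slice

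**Lemma A.4.** *Let $I(x;W\mid y)=o(D)$. Let $L\subseteq[r]$ be a $W$-measurable set of fixed size $\ell$ that is independent of $(x,y)$. For a replica $x'$ given $(y,W)$, put $s_{ll'}=e_l\cdot e'_{l'}$. Then*
$$\mathbb E\sum_{l,l'\in L}s_{ll'}^2\le\frac{\ell^2(1-q)^2}N+o(r),\qquad\mathbb E\sum_{l,l'}|s_{ll'}|^3+\mathbb E\sum_ls_{ll}^2=o(r).$$

*Proof.* The second bound follows from Lemma A.1, with $x'$ appended to $W$, and (C2).

For the first, put $\hat e_l=u_l-\hat u_l$. Let $w$ be a difference of two product tensors with factors in the unit ball, and put
$$F_w=\sum_{l\in L}\min\{(w\cdot\hat e_l)^2,\delta^2\}.$$
By rotation invariance, $\mathbb EF_w\le\ell|w|^2\mathbb E|\hat e_1|^2/N$.

Let $o_l$ be the largest absolute inner product of a factor of $w$ with the corresponding $x_{jl}/\sqrt n$ or $\hat x_{jl}/\sqrt n$. Then $|w\cdot\hat e_l|\le4o_l^d$. Since $d\ge2$, the squared gradient of $F_w$ in $(x,\hat x)$ is at most
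$$\frac Cn\sum_l\delta\,o_l^d\,o_l^{2d-2}\le\frac{C\delta}n\big(\Xi(x)+\Xi(\hat x)\big).$$
Apply (11) on a $\delta$-net with $(3/\delta)^{2dn}$ points, and use (C2) off the net. This gives
$$\mathbb E\sup_w(F_w-\mathbb EF_w)\le C_\eta\sqrt{\delta\log(1/\delta)}.$$

Use this bound for $(x',y)$ with $w=e_l$, and sum over $l\in L$. Removing the truncation at $\delta$ costs $o(r)$, by Lemma A.1 and (C2). Replacing $\hat e'_{l'}$ by $e'_{l'}$ changes the array by a mean squared Frobenius norm of $O(\sqrt\eta\,r)$. This last step uses (C2) only for $x$ and $\bar x$, so its constant does not depend on $\eta$. Let $n\to\infty$, then $\delta\to0$, then $\eta\to0$. ∎

**Lemma A.5.** *For fresh standard Gaussians $a$ and $Z$,*
$$\mathbb EW_2^2\Big(\mathrm{Law}\big(\sqrt\lambda\textstyle\sum_la_le_l+Z\mid y,a\big),\ \mathcal N(0,\sigma^2I)\Big)=o(N).$$

*Proof.* We replace the summands one at a time, as in Zhai (2018). Order them randomly and discard the last $\beta r$. Replace $a_l$ by $\tilde a_l=a_l\mathbf 1_{|a_l|\le1/\beta}$, whose variance is $\varsigma^2$. The resulting squared error, divided by $N$, vanishes as $\beta\to0$.

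Let $T_k$ be the sum of the first $k$ summands plus independent $\mathcal N(0,I/2)$ noise. Let $W$ consist of $a$, the first $k$ indices and $T_k$. Then $I(x;W\mid y)=O(r)$. Given $(y,W)$, the next summand is $X=\sqrt\lambda\tilde a_le_l$, with $l$ uniform on the remaining set $L$.

Put $\nu=\lambda\varsigma^2(1-q)/N$, and let $X'$ be a conditionally independent copy of $X$. Gaussian integration gives the $\chi^2$ divergence of $X+\mathcal N(0,I)$ from $\mathcal N(0,(1+\nu)I)$:
$$1+\chi^2=\Big(\frac{1+\nu}{\sqrt{1+2\nu}}\Big)^N\mathbb E\exp\frac{(1+\nu)X\cdot X'-\nu(|X|^2+|X'|^2)/2}{1+2\nu}.$$
Here expectations are conditional on $(y,W)$. As $X$ is bounded, a Taylor expansion yields
$$\chi^2\le C\big(|\mathbb EX|^2+|\mathbb EXX^\top-\nu I|^2+\mathbb E|X\cdot X'|^3+N^{-3/2}\big).$$
By scaling, the same bound holds for any base variance in $[1/2,C]$.

The unused coefficients $(\tilde a_l)_{l\in L}$ are centered and independent of the posterior of $x$. After averaging, the first term is $o(1/N)$ by Lemma A.1. The second and third are $o(1/N)$ by Lemma A.4 and (C3). These estimates hold for every sequence $k_n$, hence uniformly in $k$.

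Use the other half of $Z$ and the later Gaussian summands as the base noise. By (F2), replacing $X$ by $\mathcal N(0,\nu I)$ costs $o(N^{-1/2})$ in root mean square $W_2$ distance. The $O(N)$ replacements together cost $o(\sqrt N)$. ∎

We can now prove (9). We have
$$Y_{t+1}=\sqrt\lambda\bar Ka+\sqrt\lambda\sum_la_le_l+Z,\qquad\mathbb E|\bar K-\hat K|^2\le C\eta r.$$
By Lemma A.5, the law of $Y_{t+1}$ given $y$ is within mean squared $W_2$ distance $(C\eta+o(1))N$ of $\mathcal N(0,\sigma^2I+\lambda\hat K\hat K^\top)$. The left side of (9) equals $H(Y_{t+1}\mid y)-H(Z)$. So (F1) and Lemma A.3 prove (9).

### A.4 Summing over Slices

By Helly's theorem, every sequence $t_n$ has a subsequence that is regular for all but countably many $\gamma$. By dominated convergence, the error in (9), with $m=m(t,\gamma)$, is $o(N)$ in $L^1(d\gamma)$ on bounded intervals, uniformly in $t$.

Put $b=d\alpha/2$. By (F1), $n^{-M}I(0,\gamma)\to b\log(1+\gamma)$. We use the adaptive interpolation of Barbier and Macris (2019). Let $-bc(m)$ be a supergradient of $G$ at $m$, chosen so that $c$ is nonnegative, bounded and nondecreasing. Let $m_*$ minimize
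$$f(m)=\tau G(m)+b\big(\kappa(m)+\gamma(1-m)\big).$$
The limit claimed in Proposition 2.7 is $f(m_*)$.

Draw $\gamma_t$ uniformly from $[\gamma,\gamma+\delta]$. For $i<t$, recursively put $m_i=m(i,\gamma_{i+1})$ and $\gamma_i=\gamma_{i+1}+c_i/n$. We take either $c_i=c(m_i)$ for all $i$, or $c_i=c(m_*)$ for all $i$.

In both cases $\gamma_{i+1}\mapsto\gamma_i$ is increasing and does not contract distances, so each $\gamma_i$ has density at most $1/\delta$. Thus (9) holds on average along the path. Monotonicity also gives $\mathbb E|m(i,\gamma_i)-m_i|=O(1/(\delta n))$. Telescoping,
$$\frac{I(t,\gamma)}{n^M}=\mathbb E\Big[b\log\Big(1+\gamma+\frac1n\sum_{i<t}c_i\Big)+\frac1n\sum_{i<t}\big(G(m_i)-bc_i(1-m_i)\big)\Big]+O(\delta)+o(1).$$

For $c_i=c(m_*)$, the supergradient inequality and (10) bound the bracket above by $f(m_*)+o(1)$.

For $c_i=c(m_i)$, use (10) to write the logarithm as a minimum over $m$. Then use $G(m_i)-bc_i(m-m_i)\ge G(m)$. This bounds the bracket below by $f(m_*)-o(1)$.

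Letting $\delta\to0$ proves Proposition 2.7. ∎
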